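# Identifiability of Infinitely Wide Two-Layer Networks: The Gaussian Moment Class Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide two-layer network on $\mathbb R^d$ superposes neurons indexed by $d+1$ parameters, and such superpositions have a large null space. We ask when a moment condition on the parameters removes this null space for at least one activation, and we answer the question for every weighted moment class $\mathcal M_w$.

First, every activation of polynomial growth has null densities with Gaussian tails. For analytic non-polynomial activations, no symmetry of a neuron explains them. Second, under any prescribed lighter tail condition, a Baire-generic analytic Lipschitz activation is injective. The Taylor series of the network at one point then determines the signed measure of its nonconstant neurons, in every dimension. Third, these results meet exactly: $\mathcal M_w$ can be made identifiable if and only if it does not contain the Gaussian $\mu$P initialization. If the $L^n$ norms of input weights and biases grow like $n^\alpha$ and $n^\beta$, the condition is $\alpha+\beta<1$. Fourth, polynomial growth is essential: activations of arbitrarily slow superpolynomial growth can identify the whole Gaussian class.

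**Keywords.** Mean-field neural networks; identifiability; weighted moment classes; null space; uncertainty principle; Baire category.

**MSC 2020 classification.** Primary: 68T07, 44A60. Secondary: 42A38, 41A10, 54E52.

## 1 Introduction

### 1.1 The gap between finite and infinite width

A law $\mu$ on neurons $\theta=(u,b,a)\in\mathbb R^{d+2}$ defines the network

$$f_\mu(x)=\int a\,\sigma(\langle u,x\rangle+b)\,d\mu(\theta).$$

For many activations, a finite network is determined by its function up to obvious symmetries. At infinite width one must recover a measure in the $d+1$ variables $(u,b)$ from a function of $d$ variables. Ridgelet analysis confirms what this count suggests: there are infinitely many independent null densities, or *ghosts* [15].

Xodarev [18] organizes the mean-field limit under $\mu$P around the classes $\mathcal M_w$ of laws with $(\mathbb E|\theta|^{2n})^{1/2n}=O(1/w(n))$. The Gaussian initialization singles out the weight $w^*(n)\asymp n^{-1/2}$. That paper also asserts identifiability modulo neuron symmetries. Its key lemma says that a signed measure in a weighted class with zero network function vanishes on the symmetry quotient. The Stone–Weierstrass argument for the lemma needs products of feature functionals, whereas the hypothesis controls only linear ones. Corollary 3.4 below shows that the lemma fails at $w=w^*$.

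This leaves a question about the classes themselves: **for which weights $w$ is there any activation that makes $\mathcal M_w$ identifiable?** The dimension count suggests that even compact support should not suffice. We show that the Gaussian tail is the only obstruction.

### 1.2 The contribution

Theorem A constructs ghosts for every activation of polynomial growth. They decay like $\exp(-A|u|^{r'}-A|b|^r)$, for any conjugate exponents $r,r'$ and any $A>0$.

Theorem B proves injectivity for generic analytic activations once the product of the moment scales of $u$ and $b$ is $o(n)$. The measures may be atomic, singular or absolutely continuous. The activations can be taken uniformly close to tanh, softplus or GELU.

Theorem C gives the resulting classification, with no regularity assumption on $w$. On the identifiable side it yields exact recovery of finite dictionaries, recovery of the index space, and stability that is uniform in the width.

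Theorem D shows that the growth hypothesis of Theorem A cannot be weakened.

### 1.3 The threshold as an uncertainty principle

Informally, both directions depend on one product. To build a ghost, we smooth the activation with a bias profile and use the Fourier transform of the result as an input-weight profile. The two tails are then tied together as in the theorems of Hardy and Morgan [8, 12], and Gaussian tails are the balanced case.

For uniqueness, let $U$ and $L$ be the sizes of $u$ and $b$ seen by moments of order $n$. On $[-L,L]$ the activation is close to a polynomial of degree slightly larger than $L$. A small perturbation can therefore prescribe its higher derivatives up to order $n$. These derivatives detect the measure outside a strip $|u|\lesssim UL/n$, which closes when $UL=o(n)$.

### 1.4 Relation to the literature

Identifiability of finite tanh networks goes back to Sussmann [16] and Fefferman [4]. The closest positive result is due to Vlačić and Bölcskei [17]. Near many sigmoidal functions, they construct activations that identify finite networks of any depth. Our networks are shallow, but their parameters are arbitrary measures, for which finite linear independence does not give uniqueness.

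The closest negative result is due to Sonoda, Ishikawa and Ikeda [15], who describe the entire null space in a Hilbert space of parameter densities. We determine which tail conditions that null space must meet, whatever the activation. For ReLU, homogeneity removes one parameter, and uniqueness becomes a question about the Radon transform [14, 3]. That reduction is unavailable here.

For infinite mixture models, Le, Bariletto, Rinaldo and Ho [9] study differential identities as obstructions to identifiability. Nguyen and Nguyen [13] study the supports on which location-scale Gaussian mixtures are identifiable, and they also use Hardy's principle. They fix the kernel and restrict the support, while we restrict only tails and optimize over the kernel.

Three ideas in the proof of Theorem B are borrowed. Category constructions of this kind come from the theory of universal functions [6]; see [11] for purpose-built activations. Approximation by polynomials without low-order terms goes back to Lorentz [10]. Recovering an object from its projections from infinitely many points is the uniqueness principle of divergent-beam tomography [7]. We use the definitions of [18], but none of its theorems.

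### 1.5 Organization

Section 2 sets up the problem. Sections 3–6 prove Theorems A–D. Section 7 gives examples, and Section 8 lists open questions. Appendix A states the four classical results that we quote.

## 2 Notation and the mean-field setup

### 2.1 Networks and coefficient measures

Write $\eta=(u,b)$ and $\sigma_\eta(x)=\sigma(\langle u,x\rangle+b)$. The *coefficient measure* of a law $\mu$ is the signed measure

$$\nu_\mu(E)=\int a\,\mathbf 1_E(\eta)\,d\mu(\theta),\qquad\text{so that}\qquad f_\mu=\int\sigma_\eta\,d\nu_\mu(\eta).$$

Neurons with $u=0$ are constant functions and cannot be told apart. The object to recover is therefore the restriction of $\nu_\mu$ to $\{u\ne0\}$.

### 2.2 Weighted moment classes

Let $\|\cdot\|_{k,\mu}$ denote the norm of $L^k(\mu)$. A *weight* is any positive sequence $w$, and

$$\mathcal M_w=\Big\{\mu:\ \|\mu\|_{\mathcal M_w}:=\sup_{n\ge1}w(n)\|\theta\|_{2n,\mu}<\infty\Big\}.$$

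The $\mu$P initialization is $\mu_0=N(0,I_d/d)\otimes N(0,1)\otimes N(0,1)$. Its weight is $w^*(n)=1/\|\theta\|_{2n,\mu_0}\asymp n^{-1/2}$. Hence

$$\mu_0\notin\mathcal M_w\iff\limsup_{n\to\infty}\sqrt n\,w(n)=\infty.\tag{1}$$

For $\alpha,\beta>0$, let $\mathcal M_{\alpha,\beta}$ consist of the laws with

$$\|a\|_{2,\mu}<\infty,\qquad\|u\|_{n,\mu}=O(n^\alpha),\qquad\|b\|_{n,\mu}=O(n^\beta).$$

### 2.3 Identifiability

Fix an input law $\rho_X$ on $\mathbb R^d$.

**Definition 2.1.** An activation *identifies* a class of laws if, for $\mu,\mu'$ in the class, $f_\mu=f_{\mu'}$ $\rho_X$-a.e. implies $\nu_\mu=\nu_{\mu'}$ on $\{u\ne0\}$.

An odd activation fails this for a trivial reason. Our negative results also rule out the following weaker property.

**Definition 2.2.** An *invariant test* is a bounded Borel function $\Gamma$ on $\mathbb R^{d+1}$ that vanishes on $\{u=0\}$ and satisfies $\Gamma(\eta')=c\,\Gamma(\eta)$ whenever $\sigma_{\eta'}=c\,\sigma_\eta$. An activation identifies a class *up to symmetry* if $f_\mu=f_{\mu'}$ $\rho_X$-a.e. implies $\int\Gamma\,d\nu_\mu=\int\Gamma\,d\nu_{\mu'}$ for every invariant test.

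The quantity $a\Gamma(\eta)$ depends only on the feature $a\sigma_\eta$. Thus laws separated by an invariant test remain different in the quotient by the realization symmetries of [18].

### 2.4 Spaces of activations

For $0<h\le\infty$, let $\mathcal H_h$ consist of the functions that are holomorphic on $|\operatorname{Im}z|<h$, real on $\mathbb R$, and bounded on each strip $|\operatorname{Im}z|\le h'$ with $h'<h$. Uniform convergence on these strips makes $\mathcal H_h$ a Fréchet space.

**Definition 2.3.** An *activation space* is a translate $\Sigma=\sigma_*+\mathcal H_h$, where $\sigma_*$ is real on $\mathbb R$ and $\sigma_*'\in\mathcal H_h$. A property is *generic* in $\Sigma$ if it holds on a countable intersection of dense open sets.

By Baire's theorem, a generic property holds on a dense set. By Cauchy's estimates, every derivative of positive order of any $\sigma\in\Sigma$ is bounded on $\mathbb R$. In particular, $\sigma$ is Lipschitz.

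### 2.5 Hypothesis labels and conventions

**H1. Polynomial growth.** $\sigma$ is continuous and $|\sigma(z)|\le C(1+|z|)^q$ on $\mathbb R$ for some $q\ge0$.

**H2. Input support.** The support of $\rho_X$ has nonempty interior.

**H3. Analyticity.** $\sigma$ is real-analytic and is not a polynomial.

Unnumbered constants $c,C>0$ may change between occurrences and never depend on $n$ or $j$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-M})$ for every $M$.

## 3 Theorem A: every activation has Gaussian ghosts

**Theorem A.** *Assume H1. Let $r,r'\in(1,\infty)$ satisfy $1/r+1/r'=1$, and let $A>0$ and $k\in\mathbb N$. There is a $k$-dimensional space of continuous real functions $\gamma$ on $\mathbb R^{d+1}$ such that*

$$|\gamma(u,b)|\le C_\gamma e^{-A|u|^{r'}-A|b|^r},\qquad\int\gamma(\eta)\sigma_\eta(x)\,d\eta=0\quad\text{for all }x\in\mathbb R^d.$$

*If H3 also holds, the space can be chosen so that every nonzero $\gamma$ in it has $\int\Gamma\gamma\ne0$ for some invariant test $\Gamma$.*

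For polynomial $\sigma$, the map $\gamma\mapsto\int\gamma\sigma_\eta\,d\eta$ has finite rank on $C_c(\mathbb R^{d+1})$, and the theorem follows. We assume from now on that $\sigma$ is not a polynomial.

### 3.1 Bias profiles and their partners

By (A.1), there is a nonzero entire function $\varphi$ with

$$|\varphi(x+iy)|\le Ce^{-c|x|^r+C|y|^r}.$$

Replacing it by $\varphi(z)\overline{\varphi(\bar z)}$, we may assume $\varphi\ge0$ on $\mathbb R$. Its derivatives obey bounds of the same form, by Cauchy's formula.

Fix an integer $K>q+d$. A *profile* of centre $b_0$ and width $\lambda$ is the function

$$p(b)=c_\lambda\varphi^{(K)}\big((b-b_0)/\lambda\big),\qquad\|p\|_{L^1}=1.$$

For small $\lambda$ we have $|p(b)|\le Ce^{-A|b|^r}$. Define the entire function

$$s_p(z)=\int\sigma(t)p(t-z)\,dt.$$

For real $z$, it equals $\int\sigma(z+b)p(b)\,db$.

Choose a nonzero $\psi\ge0$ in $C_c^\infty(\mathbb R^d)$ supported in $\{v_1>0,\ |v|\le\epsilon\}$. Set

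$$S_p(\xi)=\int\psi(v)s_p(\langle v,\xi\rangle)\,dv,\qquad Q_p(u)=(2\pi)^{-d}\int_{\mathbb R^d}e^{-i\langle u,\xi\rangle}S_p(\xi)\,d\xi,$$

and let $V_p=\operatorname{Re}Q_p+\operatorname{Im}Q_p$. The pairing is extended bilinearly to $\xi\in\mathbb C^d$.

**Lemma 3.1 (Decay and nonvanishing).** *If $\lambda$ is small enough, and $\epsilon$ is small enough in terms of $\lambda$, then $V_p$ is continuous, $V_p\not\equiv0$, and $|Q_p(u)|\le Ce^{-A|u|^{r'}}$.*

*Proof.* The function $s_p$ is a constant multiple of $F^{(K)}$, where

$$F(z)=\int\sigma(t)\varphi\big((t-z-b_0)/\lambda\big)\,dt,\qquad|F(z)|\le C(1+|z|)^qe^{C_\lambda|\operatorname{Im}z|^r}.$$

We have $\xi_l^KF^{(K)}(\langle v,\xi\rangle)=\partial_{v_l}^K[F(\langle v,\xi\rangle)]$. For $|\xi|\ge1$, integrate by parts $K$ times in a coordinate where $|\xi_l|$ is largest. For $|\xi|\le1$, use Cauchy's estimate for $F^{(K)}$. This gives

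$$|S_p(\xi)|\le C(1+|\xi|)^{q-K}e^{C_\lambda\epsilon^r|\operatorname{Im}\xi|^r},\qquad\xi\in\mathbb C^d.\tag{2}$$

Since $K>q+d$, the function $Q_p$ is well defined and continuous. Moving the contour to $\mathbb R^d-iy$ yields

$$|Q_p(u)|\le C\exp\big(-\langle u,y\rangle+C_\lambda\epsilon^r|y|^r\big).$$

For $u\ne0$, take $y=2A|u|^{r'-2}u$. The stated decay follows as soon as $C_\lambda(2A\epsilon)^r\le A$.

Because $\sigma$ is not a polynomial, the support of the distribution $\widehat\sigma$ contains some $\omega_0\ne0$. Also $|\widehat p(\omega)|=c|\omega|^K|\widehat\varphi(\lambda\omega)|$ and $\widehat\varphi(0)>0$. Thus $\widehat p(\pm\omega_0)\ne0$ for small $\lambda$, and so $s_p\not\equiv0$.

The $j$th Taylor coefficient of $t\mapsto S_p(te_1)$ is that of $s_p$ times $\int\psi(v)v_1^j\,dv>0$. Hence $Q_p\not\equiv0$. Finally, $S_p$ is real on $\mathbb R^d$, so $\operatorname{Re}Q_p$ is even and $\operatorname{Im}Q_p$ is odd. Their sum cannot vanish identically. ∎

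**Lemma 3.2 (Reciprocity).** *For two such profiles $p,p'$, with the same $\psi$, and every $x\in\mathbb R^d$,*

$$\int V_p(u)s_{p'}(\langle u,x\rangle)\,du=\int V_{p'}(u)s_p(\langle u,x\rangle)\,du.$$

*Proof.* First replace $\sigma$ by $\sigma\mathbf 1_{[-R,R]}$. Then $s_p$ is a Schwartz function, say $s_p(z)=\int g_p(t)e^{itz}dt$. Fourier inversion gives

$$\int Q_p(u)s_{p'}(\langle u,x\rangle)\,du=\int g_{p'}(t')S_p(t'x)\,dt'=\iiint\psi(v)g_p(t)g_{p'}(t')e^{itt'\langle v,x\rangle}\,dv\,dt\,dt'.$$

The last expression is symmetric in $p,p'$. The upper bounds in the proof of Lemma 3.1 use only the growth bound of H1, so they are uniform in $R$. Dominated convergence removes the truncation. Since $s_p$ and $s_{p'}$ are real on $\mathbb R$, adding real and imaginary parts proves the claim. ∎

### 3.2 The symmetries of a neuron

**Lemma 3.3.** *Under H1 and H3, there is a nonempty open interval $I$ such that every Borel function $(\mathbb R^d\setminus\{0\})\times I\to[-1,1]$ extends to an invariant test bounded by $1$.*

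*Proof.* Let $G$ be the group of maps $g(z)=\tau z+t$, $\tau\ne0$, for which $\sigma\circ g=c_g\sigma$ with a constant $c_g$.

If $\tau\ne1$, expand $\sigma$ at the fixed point of $g$. Each nonzero Taylor coefficient, of index $j$ say, forces $\tau^j=c_g$. There are infinitely many such indices, so $\tau=-1$ and $c_g=\pm1$. If $\tau=1$, then $\sigma(z+lt)=c_g^l\sigma(z)$ for all $l\in\mathbb Z$, and H1 forces $c_g=\pm1$.

The translations in $G$ are therefore periods of the nonconstant continuous function $\sigma^2$. It follows that $G$ is a discrete group of isometries of $\mathbb R$. Choose $I$ so that the intervals $gI$, $g\in G$, are pairwise disjoint.

Suppose $\sigma_{\eta'}=c\sigma_\eta$ with $u,u'\ne0$. Comparing gradients gives $u'=\tau u$. Then $g(z)=\tau z+b'-\tau b$ lies in $G$, with $c_g=c$ and $\eta'=g\eta:=(\tau u,g(b))$.

Extend the given function by $\Gamma(g\eta)=c_g\Gamma(\eta)$, and by zero elsewhere. Since $g\mapsto c_g$ is multiplicative, this respects all relations between nonconstant neurons. In any other relation $\sigma_{\eta'}=c\sigma_\eta$, both $\Gamma(\eta')$ and $c\Gamma(\eta)$ are zero. ∎

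### 3.3 Proof of Theorem A

Take $I$ from Lemma 3.3 if H3 holds, and $I=(0,1)$ otherwise. Choose disjoint bounded open subintervals $I_1,\dots,I_{2k}$. Let $p_i$ be profiles centred at their midpoints. Take their common width so small that Lemma 3.1 applies and $\int_{I_i}|p_i|\ge3/4$. Put

$$\gamma_l(u,b)=V_{p_{2l}}(u)\,p_{2l-1}(b)-V_{p_{2l-1}}(u)\,p_{2l}(b),\qquad1\le l\le k.$$

These functions have the required decay. Integrating first in $b$ and applying Lemma 3.2 shows that they represent the zero function.

A nontrivial linear combination of the $\gamma_l$ has the form $\gamma=\sum_iW_i(u)p_i(b)$, where not all $W_i$ vanish. Let $\Gamma=\operatorname{sgn}(W_i(u)p_i(b))$ on $(\mathbb R^d\setminus\{0\})\times I_i$. Extend it with $|\Gamma|\le1$, as an invariant test if H3 holds. Then

$$\int\Gamma\gamma\ \ge\ \sum_i\Big(\frac34-\frac14\Big)\|W_i\|_{L^1}>0.$$

This proves linear independence and the last assertion. ∎

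### 3.4 Special cases

**Corollary 3.4 (Indistinguishable laws).** *Assume H1 and H3. Suppose that $f_\mu$ is defined and that $\mu$ has a density at least $ce^{-A|u|^{r'}-A|b|^r}$ on $\{|a|\le1\}$. Then there is a law $\mu'$ with*

$$\tfrac12\mu\le\mu'\le\tfrac32\mu,\qquad f_{\mu'}=f_\mu\ \text{ on }\mathbb R^d,$$

*that is separated from $\mu$ by an invariant test. Moreover, $(u,b,|a|)$ has the same distribution under $\mu$ and $\mu'$.*

*Proof.* Take $\gamma\ne0$ from Theorem A, and add $t\gamma(\eta)\,a\mathbf 1_{|a|\le1}$ to the density, with $t>0$ small. This perturbation is odd in $a$, and it changes the coefficient measure by $\frac23t\gamma(\eta)\,d\eta$. ∎

With $r=r'=2$, the corollary applies to $\mu_0$. For Lipschitz $\sigma$, the two laws even have the same neural tangent kernel, because that kernel depends only on the distribution of $(u,b,a^2)$.

## 4 Theorem B: generic identifiability below the threshold

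An *admissible scale* consists of an infinite set $\mathcal N\subset\mathbb N$ and numbers $U_n,L_n$, $n\in\mathcal N$, such that for some $\kappa>0$,

$$U_n,L_n\ge n^\kappa,\qquad U_nL_n=o(n).$$

Let $\mathcal C(U,L)$ be the class of laws with

$$\|a\|_{2,\mu}<\infty,\qquad\|u\|_{2n,\mu}=o(U_n),\qquad\|b\|_{2n,\mu}=o(L_n).$$

All limits in this section are taken along $\mathcal N$. We usually omit the subscript $n$.

**Theorem B.** *Fix an activation space $\Sigma$ and an admissible scale. A generic $\sigma\in\Sigma$ has the following property in every dimension $d$. If $\mu,\mu'\in\mathcal C(U,L)$ and all derivatives of positive order of $f_\mu-f_{\mu'}$ vanish at $0$, then $\nu_\mu=\nu_{\mu'}$ on $\{u\ne0\}$.*

We will show that, at infinitely many scales, the high derivatives of a generic activation imitate those of a pole $1/(1-z/m)$. The Taylor coefficients of the network then reveal high moments of

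$$\zeta=\frac{u}{1-b/m},$$

the projection of $(u,b)$ from the point $(0,m)$ onto the axis $b=0$. Letting $m\to\infty$ recovers the second variable.

### 4.1 Polynomials without low-order terms

**Lemma 4.1.** *Suppose $U,J\ge n^\kappa$, where $J$ is an integer, and $JU=o(n)$. Let $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$. For large $n$ there is a polynomial $\Phi(\zeta)=\sum_{J<j\le n}c_j\zeta^j$ such that*

$$\sup_{|\zeta|\le2U}|\Phi-\phi|=O(n^{-\infty}),\qquad\sum_j|c_j|U^j\le C(5/2)^n.$$

*Proof.* Let $P$ be the best uniform approximation to $\phi$ on $[-2U,2U]$ of degree at most $n/2$. By (A.2), its error is $O((U/n)^M)$ for every $M$. This is $O(n^{-\infty})$, because $U/n\le1/J$ for large $n$.

Choose $\epsilon>0$ such that $\phi=0$ on $[-\epsilon,\epsilon]$. Let $l$ be the least odd integer with $l\ge6U/\epsilon$, and let $T_l$ be the Chebyshev polynomial. Define

$$W(\zeta)=\Big(\frac{T_l(y)}{ly}\Big)^2,\qquad y=\frac\zeta{2U}.$$

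This is an even polynomial of degree $2l-2$ with $W(0)=1$. For $|y|\le1$,

$$|T_l(y)|=|\sin(l\arcsin y)|\le\min(1,l|y|).$$

Hence $0\le W\le1$ on $[-2U,2U]$, and $W\le1/9$ for $\epsilon\le|\zeta|\le2U$. Put

$$H=\sum_{i=J}^{2J}\binom{2J}i(1-W)^iW^{2J-i}.$$

Then $\zeta^{2J}$ divides $H$, and $\deg H=O(JU)\le n/2$ for large $n$. On $[-2U,2U]$ we have $0\le H\le1$, and $1-H\le(4/9)^J$ where $|\zeta|\ge\epsilon$.

The polynomial $\Phi=PH$ has the required form, and on this interval

$$|\Phi-\phi|\le|P-\phi|+|\phi|(1-H)=O(n^{-\infty}).$$

In particular, $\Phi$ is bounded there uniformly in $n$. By (A.3) and Cauchy's estimate, $|c_j|(2U)^j\le C(1+\sqrt2)^n$. Summing over $j$ completes the proof. ∎

### 4.2 Uniqueness from distant projections

**Proposition 4.2.** *Let $\nu$ be a finite signed measure on $\mathbb R^2$. Assume that $|\nu|$ has moments of all orders and that*

$$\liminf_{k\to\infty}\frac1k\Big(\int|b|^k\,d|\nu|\Big)^{1/k}=0.\tag{3}$$

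*Along an infinite set of $n$, let $U,L,J\ge n^\kappa$, with $J$ an integer, $JU=o(n)$, and $2L\le m\le n$. Put $D=[-U,U]\times[-L,L]$, and suppose that*

$$Z_j:=\int_Du^j(1-b/m)^{-j-1}\,d\nu\quad\text{satisfies}\quad|Z_j|\le Ce^{-n}U^j\qquad(J<j\le n).\tag{4}$$

*Then $\nu=0$ on $\{u\ne0\}$.*

*Proof.* Fix $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ and set

$$F(u,s)=\frac1{1-s}\,\phi\Big(\frac u{1-s}\Big),\qquad|s|\le\tfrac12.$$

On $D$ we have $|u/(1-b/m)|\le2U$. Lemma 4.1, the bound (4) and the inequality $5/2<e$ give

$$\int_DF(u,b/m)\,d\nu=\sum_jc_jZ_j+O(n^{-\infty})=O(n^{-\infty}).\tag{5}$$

Each $s$-derivative of $F$ is bounded on $\mathbb R\times[-\frac12,\frac12]$, and

$$\partial_s^pF(u,0)=(u^p\phi)^{(p)}(u).$$

Indeed, both sides are linear differential expressions in $\phi$, and both send $u^k$ to $(k+1)\cdots(k+p)u^k$.

Let $A_p=\int b^p(u^p\phi)^{(p)}(u)\,d\nu$. The complement of $D$ contributes $O(n^{-\infty})$ to this integral, since all moments are finite and $U,L\ge n^\kappa$. Apply Taylor's formula in (5) and use $m\le n$. For every $M$,

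$$\sum_{p<M}\frac{A_p}{p!}\,m^{-p}=O(m^{-M}).$$

Since $m\to\infty$, every $A_p$ is zero.

Let $\nu_p(E)=\int b^p\mathbf 1_E(u)\,d\nu$. As $\phi$ varies, $u^p\phi$ runs through all of $C_c^\infty(\mathbb R\setminus\{0\})$. Thus the $p$th distributional derivative of $\nu_p$ vanishes on each open half-line. There $\nu_p$ has a polynomial density, which must be zero because $\nu_p$ is finite.

For each Borel set $E\subset\mathbb R\setminus\{0\}$, all moments of $\nu(E\times\cdot)$ therefore vanish. By Taylor's formula, its Fourier transform at $\omega$ is bounded by $|\omega|^k\int|b|^kd|\nu|/k!$ for every $k$. Condition (3) shows that this transform is zero. ∎

### 4.3 Imitating a pole

Given the admissible scale, put $J=\lceil\sqrt{nL/U}\,\rceil$. Then

$$J/L\to\infty,\qquad JU=o(n).$$

Fix an even integer $k$ with $k\kappa\ge1$, so that $n\le L^k$. Young's inequality gives $C_0>0$ such that

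$$\operatorname{Re}(x+iy)^k\ge\tfrac12x^k-C_0y^k.$$

Choose $\Lambda\ge3$ with $\frac12(\Lambda-2)^k\ge C_0+3+\log(2\Lambda)$, and set

$$m=2\Lambda L,\qquad C_1=C_0+1+\log(2\Lambda).$$

Let $\mathcal O_n$ be the set of $\sigma\in\Sigma$ such that, for every $j$ with $J<j\le n$,

$$\sup_{b\in[-L,L]}\Big|\frac{m^j}{j!}\sigma^{(j)}(b)-e^{-n}(1-b/m)^{-j-1}\Big|<e^{-2n},\tag{6}$$

$$\sup_{b\in\mathbb R}\frac{m^j}{j!}|\sigma^{(j)}(b)|<e^{C_1n}.\tag{7}$$

These finitely many strict inequalities define an open subset of $\Sigma$.

**Lemma 4.3.** *For every $N$, the union of the sets $\mathcal O_n$ over $n\in\mathcal N$, $n\ge N$, is dense in $\Sigma$.*

*Proof.* **Step 1: band-limited approximation.** Let $\varrho$ be a real Schwartz function with integral $1$ and Fourier transform supported in $[-1,1]$. For $\sigma\in\Sigma$ and $B\ge1$, put

$$\sigma_1(z)=\int\sigma(z-t/B)\varrho(t)\,dt.$$

Since $\sigma'\in\mathcal H_h$, the difference $\sigma_1-\sigma$ is $O(1/B)$ on each closed substrip. It suffices to fix $B$ and find $g_n\to0$ in $\mathcal H_h$ such that $\sigma_1+g_n\in\mathcal O_n$ for large $n$.

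By (A.4) applied to $\sigma_1'$, the function $\sigma_1$ is entire and $|\sigma_1^{(j)}|\le CB^j$ on $\mathbb R$ for $j\ge1$. Let $P$ be its Taylor polynomial of degree $J$ at $0$, and let $R=\sigma_1-P$. Then

$$|R(z)|\le C\sum_{j>J}\frac{(B|z|)^j}{j!}\le Ce^{-J+eB|z|}.\tag{8}$$

**Step 2: an entire cutoff.** Define

$$\chi(z)=c_n\int_{-\Lambda L}^{\Lambda L}e^{-n((z-t)/L)^k}dt,\qquad c_n^{-1}=\int_{\mathbb R}e^{-n(t/L)^k}dt.$$

If the first integral is extended to $\mathbb R$, the result is $1$ for every complex $z$, by analytic continuation. Use the choice of $C_0$ and the inequality $(s+t)^k\ge s^k+t^k$ for $s,t\ge0$. For $z=x+iy$ they give

$$|\chi(z)|\le2\exp\Big(n\big[C_0(y/L)^k-\tfrac12(|x|/L-\Lambda)_+^k\big]\Big),\tag{9}$$

$$|1-\chi(z)|\le2\exp\Big(n\big[C_0(y/L)^k-\tfrac12(\Lambda-|x|/L)_+^k\big]\Big).\tag{10}$$

**Step 3: the perturbation.** Set

$$g_n(z)=-\chi(z)R(z)+e^{-n}\,\frac{\chi(z)-\chi(m)}{1-z/m}.$$

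This function is entire and real on $\mathbb R$. For large $n$ we have $L\le n$. With $s=(|x|/L-\Lambda)_+$, it follows that

$$eB|x|-\tfrac n2s^k\le L\big(eB\Lambda+eBs-\tfrac12s^k\big)\le CL.$$

By (8) and (9), the first term of $g_n$ is therefore bounded by

$$C\exp\big(-J+CL+eB|y|+C_0n(y/L)^k\big).$$

For $|z-m|\ge1$, the second term is bounded by $Cme^{-n}\exp(C_0n(y/L)^k)$. The maximum principle and $n\le L^k$ extend this bound to $|z-m|\le1$. Since $J/L\to\infty$, we obtain, uniformly in $z$,

$$|g_n(x+iy)|\le o(1)\exp\big(eB|y|+C_0n(y/L)^k\big).\tag{11}$$

Using $n\le L^k$ again shows that $g_n\to0$ in $\mathcal H_h$.

**Step 4: verification of (7).** Apply Cauchy's estimate to (11) on discs of radius $L$. For real $b$ and $1\le j\le n$,

$$\frac{m^j}{j!}\big|(\sigma_1+g_n)^{(j)}(b)\big|\le Ce^{Bm}+(2\Lambda)^ne^{eBL+C_0n}.$$

Both $L$ and $m$ are $o(n)$, so (7) holds for large $n$.

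**Step 5: verification of (6).** We have

$$\sigma_1+g_n=P+\frac{e^{-n}}{1-z/m}+E,\qquad E=(1-\chi)R-e^{-n}\,\frac{1-\chi+\chi(m)}{1-z/m}.$$

Consider the rectangle $|x|\le2L$, $|y|\le L$. There $|1-z/m|\ge\frac12$, and (8) gives $|R|\le1$ for large $n$. By (9), (10) and the choice of $\Lambda$, both $|1-\chi(z)|$ and $|\chi(m)|$ are at most $2e^{-3n}(2\Lambda)^{-n}$. Cauchy's estimate on discs of radius $L$ now gives

$$\frac{m^j}{j!}|E^{(j)}(b)|\le Ce^{-3n}\qquad(b\in[-L,L],\ j\le n).$$

For $j>J$, the polynomial $P$ has zero $j$th derivative, and the pole contributes exactly the comparison term in (6). ∎

### 4.4 Proof of Theorem B

By Lemma 4.3, a generic $\sigma$ belongs to $\mathcal O_n$ for infinitely many $n$. Fix such a $\sigma$ and restrict attention to these $n$.

Let $\widetilde\nu=\nu_\mu-\nu_{\mu'}$. For a unit vector $v\in\mathbb R^d$, let $\nu$ be its image under $(u,b)\mapsto(\langle u,v\rangle,b)$. We use coordinates $(u,b)$ on $\mathbb R^2$ as well. By Cauchy–Schwarz, $|\nu|$ has moments of all orders. Differentiating $(f_\mu-f_{\mu'})(tv)$ under the integral at $t=0$ gives

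$$\int u^j\sigma^{(j)}(b)\,d\nu=0\qquad(j\ge1).\tag{12}$$

Let $Y=\max(|u|/U,|b|/L)$. The definition of $\mathcal C(U,L)$ and Cauchy–Schwarz give

$$\Big(\int Y^n\,d|\nu|\Big)^{1/n}\to0.\tag{13}$$

In particular (3) holds, since $L=o(n)$. Outside $D$ we have $Y>1$, so $|u|^j\le U^jY^n$ there for $j\le n$.

Multiply (12) by $e^nm^j/j!$. Apply (6) on $D$ and (7) on its complement. For $J<j\le n$ and large $n$,

$$|Z_j|\le e^{-n}U^j|\nu|(\mathbb R^2)+e^{(C_1+1)n}U^j\int Y^n\,d|\nu|\le Ce^{-n}U^j,$$

where the last step uses (13). Proposition 4.2 shows that $\nu$ is concentrated on $\{u=0\}$.

Consequently $\int e^{i(t\langle u,v\rangle+\omega b)}d\widetilde\nu$ does not depend on $t$, for any $v$ and $\omega$. Thus $\widetilde\nu$ has the same Fourier transform as its image under $(u,b)\mapsto(0,b)$. It is therefore concentrated on $\{u=0\}$. ∎

## 5 Theorem C: the exact threshold

**Theorem C.** *Assume H2, and let $w$ be any weight. The following are equivalent.*

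1. *The Gaussian initialization $\mu_0$ does not belong to $\mathcal M_w$; that is, $\limsup_n w(n)/w^*(n)=\infty$.*
2. *In every activation space, a generic activation identifies $\mathcal M_w$.*
3. *Some activation satisfying H1 and H3 identifies $\mathcal M_w$ up to symmetry.*
4. *Some activation satisfying H1 identifies $\mathcal M_w$.*

*If $0$ is an interior point of the support of $\rho_X$, the same equivalence holds for $\mathcal M_{\alpha,\beta}$, with condition 1 replaced by*

$$\alpha+\beta<1.$$

### 5.1 Proof of Theorem C

**1 implies 2.** By (1), we can choose $\mathcal N$ along which $\sqrt n\,w(n)\to\infty$. Put

$$\varepsilon_n=\max\big\{(\sqrt n\,w(n))^{-1/2},\,n^{-1/4}\big\},\qquad U_n=L_n=\varepsilon_n\sqrt n.$$

This scale is admissible. Every $\mu\in\mathcal M_w$ satisfies $\|\theta\|_{2n,\mu}\le C\varepsilon_n^2\sqrt n=o(U_n)$, so $\mathcal M_w\subset\mathcal C(U,L)$.

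Network functions are continuous. If two of them agree $\rho_X$-a.e., they agree near an interior point $x_0$ of the support. The shear

$$(u,b,a)\mapsto(u,b+\langle u,x_0\rangle,a)$$

preserves $\mathcal M_w$ and $\{u\ne0\}$, and it replaces $f_\mu$ by $f_\mu(x_0+\cdot)$. Theorem B now applies.

For $\mathcal M_{\alpha,\beta}$, take $U_n=n^{\alpha'}$ and $L_n=n^{\beta'}$ with $\alpha'>\alpha$, $\beta'>\beta$ and $\alpha'+\beta'<1$. No shear is needed.

**2 implies 3 and 4.** Take $\Sigma=\mathcal H_\infty$. The polynomials in this space are the constants, which form a closed nowhere dense set. Hence a generic element satisfies H1 and H3.

**Each of 3 and 4 implies 1.** Suppose $\mu_0\in\mathcal M_w$. Apply Corollary 3.4 to $\mu_0$ with $r=r'=2$. The resulting law satisfies $\mu'\le\frac32\mu_0$, so it belongs to $\mathcal M_w$. This contradicts 3. Under H1 alone, the same construction gives different coefficient measures on $\{u\ne0\}$, which contradicts 4.

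If $\alpha+\beta\ge1$, choose conjugate exponents $r,r'\in(1,\infty)$ with $1/r'\le\alpha$ and $1/r\le\beta$. The law with density proportional to $\exp(-|u|^{r'}-|b|^r-a^2)$ belongs to $\mathcal M_{\alpha,\beta}$. Use it in place of $\mu_0$. ∎

### 5.2 Dictionaries, index spaces and stability

**Corollary 5.1.** *Let $w$ be bounded, let $\sigma\in\Sigma$ identify $\mathcal M_w$, and let $\mu\in\mathcal M_w$.*

*(a) If $f_\mu=\sum_{i=1}^Sa_i\sigma_{\eta_i}$ with every $u_i\ne0$, then $\nu_\mu=\sum_{i=1}^Sa_i\delta_{\eta_i}$ on $\{u\ne0\}$.*

*(b) If $f_\mu=f_\mu\circ\Pi$ for an orthogonal projection $\Pi$, then $\nu_\mu$ is concentrated on $\{u\in\operatorname{range}\Pi\}$.*

*(c) Suppose $\rho_X$ has a finite second moment. For all $R,\varepsilon>0$ there is $\delta>0$ with the following property. If $\|\mu\|_{\mathcal M_w},\|\mu'\|_{\mathcal M_w}\le R$ and $\|f_\mu-f_{\mu'}\|_{L^2(\rho_X)}\le\delta$, then*

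$$\Big|\int\Gamma\,d(\nu_\mu-\nu_{\mu'})\Big|\le\varepsilon$$

*for every $1$-Lipschitz $\Gamma$ that vanishes on $\{u=0\}$.*

*Proof.* For (a), compare $\mu$ with $S^{-1}\sum_i\delta_{(\eta_i,Sa_i)}$, which lies in $\mathcal M_w$ because $w$ is bounded. For (b), compare $\mu$ with its image under $(u,b,a)\mapsto(\Pi u,b,a)$.

For (c), the ball of radius $R$ is weakly closed and has bounded fourth moments. It is therefore compact in the Wasserstein distance $W_2$. We have

$$|a\Gamma(\eta)-a'\Gamma(\eta')|\le|a-a'|\,|\eta|+|a'|\,|\eta-\eta'|.$$

Hence $\mu\mapsto\int\Gamma\,d\nu_\mu$ is $W_2$-Lipschitz on the ball, uniformly in $\Gamma$. Since $\sigma$ is Lipschitz, the analogous estimate shows that $\mu\mapsto f_\mu\in L^2(\rho_X)$ is continuous there. If (c) failed, a limit of counterexamples would contradict identifiability. ∎

Part (c) includes empirical measures, and $\delta$ does not depend on the width of either network.

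## 6 Theorem D: sharpness of the growth hypothesis

**Theorem D.** *Let $G:\mathbb R\to[1,\infty)$ satisfy $G(x)/|x|^q\to\infty$ as $|x|\to\infty$, for every $q$. There is an entire activation $\sigma$, with $|\sigma|\le G$ on $\mathbb R$, that identifies $\mathcal M_{w^*}$ in every dimension and for every input law satisfying H2.*

### 6.1 The activation

For $k\ge1$, let $n_k=16^{5^k}$, and define

$$P_k(z)=\sum_{0\le l<2n_k}(z/n_k)^l,\qquad\sigma=\sum_{k\ge1}\delta_kP_k.$$

Choose $\delta_k>0$ recursively so that

$$\delta_k\le2^{-k}\min\Big\{1,\inf_x\frac{G(x)}{P_k(|x|)}\Big\},\qquad\delta_{k+1}\le\delta_kn_k^{-2n_k}.$$

The infimum is positive by the assumption on $G$, and $|\sigma|\le G$ on $\mathbb R$. The arithmetic–geometric mean inequality gives $l!\le n_k^l$ for $l<2n_k$. Thus the $l$th Taylor coefficient of $\sigma$ lies in $[0,1/l!]$. In particular, $\sigma$ is entire and $|\sigma^{(j)}(z)|\le e^{|z|}$ for all $j$. For $\mu\in\mathcal M_{w^*}$, the function $f_\mu$ is therefore defined everywhere and can be differentiated under the integral.

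### 6.2 Proof of Theorem D

Apply the shear of Section 5.1 and the projections of Section 4.4. It remains to treat a finite signed measure $\nu$ on $\mathbb R^2$ that satisfies (12) and

$$\int|\eta|^l\,d|\nu|\le(C\sqrt l)^l\qquad(l\ge1).$$

Condition (3) holds. We verify (4) for large $k$ with

$$n=m=n_k,\qquad U=L=n^{2/3},\qquad J=n^{1/4}.$$

Fix $j$ with $J<j\le n$, and multiply (12) by $n^j/(j!\,\delta_k)$. The series for $\sigma$ may be integrated term by term, by the coefficient bound above.

*Earlier terms.* For $i<k$ we have $\deg P_i<2n^{1/5}\le J$, so these terms vanish.

*Later terms.* For $i>k$,

$$\frac1{j!}\int|u^jP_i^{(j)}(b)|\,d|\nu|\le\sum_{1\le l<2n_i}\big(2C\sqrt l/n_i\big)^l\le1.$$

Their total contribution is at most $n^n\sum_{i>k}\delta_i/\delta_k\le2n^{-n}\le e^{-n}U^j$.

*The $k$th term.* Its integrand is

$$\sum_{j\le l<2n}\binom lj u^j(b/n)^{l-j}.\tag{14}$$

On $D$, the same sum over all $l\ge j$ equals $u^j(1-b/n)^{-j-1}$. Since $l-j\ge l/2$ for $l\ge2n$, the omitted part is at most

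$$U^j\sum_{l\ge2n}(2n^{-1/6})^l\le e^{-n}U^j.$$

Outside $D$, the sum (14) is bounded by $U^j(2|\eta|/U)^{2n}$. The integral of this bound against $|\nu|$ is at most $U^j(2C\sqrt{2n}/U)^{2n}\le e^{-n}U^j$.

Together these estimates prove (4), and Proposition 4.2 completes the proof. ∎

## 7 Activations and parameter classes

The table specializes Theorem C when the support of $\rho_X$ contains a neighbourhood of the origin. Output weights are assumed to be square-integrable.

| Parameter laws | Identifying activations of polynomial growth |
|---|---|
| Compact support | generic ones |
| $\mathbb E\exp(\lvert\theta\rvert^{2+\epsilon})<\infty$ for some $\epsilon>0$ | generic ones |
| Sub-Gaussian input weights, bounded biases | generic ones |
| Bounded input weights, sub-Gaussian biases | generic ones |
| Sub-Gaussian input weights and biases | none |

The first two classes lie in $\mathcal M_w$ for $w(n)=n^{-1/2}\log(n+1)$. The next two lie in $\mathcal M_{1/2,1/4}$ and $\mathcal M_{1/4,1/2}$. The generic set depends on the class, but one activation can serve any countable family of classes.

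**Activations near the standard ones.** We may take $\sigma_*$ to be tanh with $h=\pi/2$, the logistic sigmoid or softplus with $h=\pi$, and erf or GELU with $h=\infty$. Each is a limit of identifying activations, uniformly on $\mathbb R$ together with every derivative. Rescaled softplus gives uniform approximation of ReLU.

**Genericity cannot be omitted.** For $\sigma=\operatorname{erf}$, the identity $\sigma''+2z\sigma'=0$ gives

$$\big(\partial_b^2+2\langle\eta,\nabla_\eta\rangle\big)\sigma_\eta(x)=0.$$

Apply the adjoint operator to a nonzero bump $\psi\ge0$ supported in $\{u_1>0\}$. The result is a compactly supported ghost. It is nonzero, because its integral against $u_1$ is $2\int u_1\psi>0$. This is an obstruction of the type studied in [9].

## 8 Open problems and outlook

### 8.1 Category versus probability

Theorem B is a statement about Baire category and does not certify any particular activation in common use. It is not clear whether its conclusion holds almost surely for a random analytic activation, such as a sample of a stationary Gaussian process.

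### 8.2 Quantitative stability

Corollary 5.1(c) rests on compactness and gives no rate. One would like to know the best modulus that a Lipschitz activation can achieve on a compact parameter set.

### 8.3 Deeper networks

Our proofs use the linear dependence of the network on its coefficient measure. An infinite-width counterpart of the deep identifiability theorem of [17] would have to work without it.

## Appendix A: Auxiliary classical results

**(A.1) Gelfand–Shilov functions** [5, Chapter IV]. For every $r>1$ there are a nonzero entire function $\varphi$ and constants $c,C>0$ such that $|\varphi(x+iy)|\le C\exp(-c|x|^r+C|y|^r)$. For $r=2$ one can take $e^{-z^2}$, which is all that the classification of $\mathcal M_w$ needs.

**(A.2) Jackson's theorem** [2]. If $F\in C^M[-1,1]$ and $N>M$, some polynomial of degree at most $N$ approximates $F$ uniformly with error at most $C_MN^{-M}\|F^{(M)}\|_\infty$.

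**(A.3) Bernstein's growth bound** [2]. A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\tau^n$ on and inside the ellipse with foci $\pm1$ and semi-axis sum $\tau$. In particular, it is bounded by $(1+\sqrt2)^n$ on the closed unit disc.

**(A.4) Bernstein's inequality** [1]. A bounded continuous function $F$ on $\mathbb R$ whose Fourier transform is supported in $[-B,B]$ extends to an entire function, and $\sup_{\mathbb R}|F^{(j)}|\le B^j\sup_{\mathbb R}|F|$.
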